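# Valid Confidence Intervals in Difference-in-Differences with Many Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $G$ treated cohorts chooses its own control by pre-treatment fit, an interval for the average effect can be required to cover conditional on all $G$ choices. We ask whether such an interval can shrink as $G$ grows. We study independent normal cohorts with a common known covariance and require coverage for all means. After least-squares ranking, if the pre-treatment gaps covary with an effect estimate, the truncated normal interval does not shrink at bounded means. Neither does any other interval with exact coverage. For any fixed $\epsilon\in(0,1)$, we construct a conservative interval whose length is at most of order $\min\{1,\sqrt{(R+G^\epsilon)/G}\}$, where $R$ bounds the population misfit of each cohort's best control in standard-error units. For $R\ge G^\epsilon$, this order is optimal in the worst case. For general polynomial selection rules and bounded means, we give a necessary and sufficient condition for some valid interval to shrink. Adding a Wald pre-trend screen to the ranking makes shrinkage impossible unless each candidate's own gaps are uncorrelated with its estimate.

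Journal of Economic Literature classification: C12, C21, C23.

## 1. Introduction

Would four hundred adoptions of a policy pin down its average effect better than four? Suppose each adopting region has a few neighbors that could serve as its control. With controls fixed in advance and independent cohorts, the difference-in-differences (DiD) interval becomes ten times shorter. Now let each cohort use the neighbor that best tracked it before treatment. Hoshino and Nakano (2026, Section 5), hereafter HN, account for this step by conditioning on the cohorts' choices. Their theory holds the number of cohorts fixed. We show that their interval need not contract when that number grows, even if every neighbor fits perfectly in the population.

Why would more data fail to help? The selective interval uses the values of the average estimate that leave every choice unchanged. Among $G$ cohorts, one typically lies within about $1/G$ standard errors of choosing another control. The closest calls then determine the reference distribution, and they cancel the gain from averaging. Theorem 1 shows that this happens to every interval with exact conditional coverage, when means are bounded and fit covaries with an effect estimate.

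Can a researcher keep the selected controls and the conditional guarantee, and still gain from more cohorts? After least-squares ranking the answer is yes, provided coverage may exceed the nominal level. We estimate the total selection bias from the cohorts whose choices were close. At perfect fit, the resulting interval contracts at a rate arbitrarily close to $G^{-1/2}$ (Theorem 2). When two controls tie with a misfit of $R\ge G^\epsilon$ standard errors and the difference in their fits covaries with the estimate, the best possible length has order $\min\{1,\sqrt{R/G}\}$ (Theorem 3). Our interval attains that order without knowing $R$.

A pre-trend screen can reverse the answer. Theorem 4 identifies the polynomial rules that allow contraction at bounded means. The condition is that the boundaries crossed by the conditional line lie inside the convex hull of the selection region. The nonconvexity of ranking, which in HN allows the conventional test to overreject, is what makes correction possible here. All our results concern HN's normal reference model, with known covariance and a separate control pool for each cohort.

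We build on the conditional inference of Lee et al. (2016) and Fithian, Sun, and Taylor (2014). Kivaranovic and Leeb (2021) show that its intervals can have infinite expected length. The closest work is Ota (2026), who studies one Lasso coefficient in proportional dimensions. There, many nearby boundaries inflate length by a factor of order $\sqrt n$. Exact coverage cannot avoid the inflation, but conservative intervals that do not condition on signs can. Theorem 1 is a counterpart of that impossibility result. Our target raises a further problem, because averaging even short intervals for single cohorts leaves a length of constant order. Contraction requires removing a bias that depends on $G$ unknown mean vectors.

Gupta and Rusmevichientong (2021) and Chen et al. (2025) remove selection bias from averages by smoothing Stein's identity, and we borrow that idea. Their guarantees average over the choices, whereas ours must hold for each sequence of choices. We also use the preliminary confidence bound of Berger and Boos (1994) and the idea of bracketing a kernel bias from the data (Dümbgen, 2003). Our lower bounds use the standard chi-squared mixture method.

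## 2. Why more cohorts need not shorten the interval

### 2.1. The cohorts, the target, and the coverage requirement

For $g=1,\ldots,G$, let $Y_g$ stack the outcome means of cohort $g$ and its candidate controls. The vectors are independent, with $Y_g\sim N_d(\mu_g,\Sigma)$ and known $\Sigma\succ0$. We hold $\Sigma$ fixed, so lengths are on the scale of one cohort's standard error. The means are unrestricted and may vary with $G$. We call them *bounded* if $\sup_{G,g}\|\mu_g\|<\infty$.

Every cohort applies the same fixed rule and obtains the label $S_g=S(Y_g)$. We maintain HN's selection structure (S): the label is determined by the signs of finitely many nonzero polynomials. Let $E_s$ be the interior of $\{y:S(y)=s\}$, which differs from that set by a null set. We discard labels with empty $E_s$. Label $s$ reports the estimate $c_s'Y_g$, with $c_s=0$ if it reports nothing. The target is

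$$\bar\theta=\Theta/G,\qquad \Theta=\sum_g c_{S_g}'\mu_g .$$

When all cohorts report and the selected comparisons satisfy parallel trends, $\bar\theta$ is the average treatment effect on the treated.

Fix $0<\alpha<1/2$ and call $\mathbf S=(S_1,\ldots,S_G)$ the *path*. An interval $\mathcal C$ is *valid* if

$$P_\mu(\bar\theta\in\mathcal C\mid \mathbf S=\mathbf s)\ge1-\alpha\quad\text{for all }\mu\text{ and }\mathbf s. \tag{1}$$

It is *exact* if equality always holds. It *contracts* if its length $|\mathcal C|$ tends to zero in probability as $G\to\infty$. Statements about length use the unconditional distribution of the data.

Put $\sigma_s^2=c_s'\Sigma c_s$, $T=\sum_gc_{S_g}'Y_g$, and $V=\sum_g\sigma_{S_g}^2$. Replaying all choices along the conditional line gives

$$\mathcal U=\{u:\ Y_g+u\Sigma c_{S_g}\in E_{S_g}\text{ for every }g\}.$$

Let $F(\lambda)$ be the probability of $u\le0$ under the density proportional to $e^{-V(u-\lambda)^2/2}$ on $\mathcal U$. HN's interval $\mathcal C^{\rm sel}_\alpha$ collects the values $(T+\lambda V)/G$ with $\alpha/2\le F(\lambda)\le1-\alpha/2$. Their Lemma 7 shows that it is exact for any measurable rule when $V>0$. If $V=0$, we use $\{0\}$.

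### 2.2. Exact coverage after ranking

**Least-squares ranking (R).** There are $J\ge2$ candidates, every $c_s$ is nonzero, and $S(y)=\arg\min_j\|B_jy\|$. The matrix $B$ that stacks the gap maps $B_j\in\mathbb R^{m\times d}$ has full row rank.

This covers HN's centered and level-inclusive losses when the candidates are distinct regions or pools with linearly independent weights. If $B\Sigma c_s=0$ for every $s$, the choices are independent of the estimates and the conventional interval is exact. The next result covers every other case.

**Theorem 1** (Exact coverage prevents contraction). *Assume (R), with $B\Sigma c_s\ne0$ for some $s$, and let the means be bounded. For each $\gamma>0$ there is $\eta>0$ such that every exact interval, including $\mathcal C^{\rm sel}_\alpha$, satisfies*

$$\liminf_{G\to\infty}P(|\mathcal C|\ge\eta)\ge1-2\alpha-\gamma. \tag{2}$$

Pooling paths as in HN does not help. When candidates have distinct contrasts, no two paths give the same contrast for the overall average. Appendix A proves all results.

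## 3. Contracting intervals at perfect fit and population ties

### 3.1. From close choices to a bias correction

We use a separate conditional line for each cohort. For a reporting label $s$, put $b_s=\Sigma c_s/\sigma_s$. When $S_g=s$, define

$$t_g=c_s'Y_g/\sigma_s,\qquad \vartheta_g=c_s'\mu_g/\sigma_s,\qquad r_g=Y_g-b_st_g .$$

The fiber $\mathcal T_s(r)=\{t:r+b_st\in E_s\}$ is a union of a bounded number of open intervals. Let $I_g=(a_g^-,a_g^+)$ be the component of $\mathcal T_s(r_g)$ that contains $t_g$. Write $\ell_g$ for its length and $\delta_g$ for the distance from $t_g$ to its nearer endpoint. Both may be infinite.

Let $\mathcal F$ record the path, the residuals, and these components. Given $\mathcal F$, the $t_g$ are independent, and $t_g$ has the $N(\vartheta_g,1)$ density restricted to $I_g$. Call this density $f_g$. Integration by parts gives

$$\vartheta_g=\mathbb E(t_g\mid\mathcal F)-f_g(a_g^-)+f_g(a_g^+). \tag{3}$$

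One observation says little about a boundary density, but we need only the sum over cohorts.

Fix $\epsilon\in(0,1)$ and an even integer $q$ with $\epsilon(q-1)\ge1$. Let $K$ be the polynomial of degree below $q$ such that $\int_0^1Kp=p(0)$ for all polynomials $p$ of degree below $q$. Let $\psi$ be the $q$th derivative of $x^q(1-x)^q$. Set both functions to zero outside $[0,1]$. For $M\ge2G^\epsilon$, put $h_g=\min(\ell_g,1/M)$ and $x_g^\pm=|t_g-a_g^\pm|/h_g$, and define

$$A_g=\frac{K(x_g^-)-K(x_g^+)}{h_g},\qquad U_g=\frac{\psi(x_g^-)+\psi(x_g^+)}{h_g}.$$

The statistic $A_g$ estimates the bias in (3), and $U_g$ estimates a bound on what the correction misses. With $W=\sum_gh_g^{-2}\mathbf 1\{\delta_g\le h_g\}$ and $H=\max_gh_g^{-1}$, our interval for the total $\Theta$ is

$$\mathcal J(M)=\sum_g\sigma_{S_g}(t_g-A_g)\ \pm\ C_*\Big\{\Big|\sum_gU_g\Big|+\sqrt{G+W+H^2}\Big\}. \tag{4}$$

For a suitable constant $C_*$, it has the required coverage whenever every distance $D_g=\operatorname{dist}(\vartheta_g,I_g)$ is at most $M$.

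### 3.2. The optimal length

The distances $D_g$ are unknown, and conditioning on an unlikely winner can make them large. Ranking supplies an observable bound. Even conditional on an unlikely win, the estimation error rarely exceeds a constant multiple of one plus the winner's observed misfit (Lemma A2). We therefore let $\widehat M$ be the smallest power of two that is at least $C_0(\max_g\|B_{S_g}Y_g\|+G^\epsilon)$, and report

$$\mathcal C^*=G^{-1}\mathcal J(\widehat M)\ \cap\ \mathcal C^{\rm sel}_{\alpha/3}.$$

**Theorem 2** (A valid interval that contracts). *Assume (R) and fix $\epsilon\in(0,1)$. There are constants $C_0$ and $C_*$, depending only on $B$, $\Sigma$, the contrasts, $\alpha$, and $\epsilon$, such that $\mathcal C^*$ is valid for every $G$. With $R=\max_g\min_j\|B_j\mu_g\|$, uniformly over all means,*

$$|\mathcal C^*|=O_p\Big(\min\Big\{1,\sqrt{\frac{R+G^\epsilon}{G}}\Big\}\Big).$$

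Coverage does not require any control to fit well. If each cohort has a control with bounded population misfit, the length is $O_p(G^{-(1-\epsilon)/2})$. The next result shows that the dependence on $R$ is necessary.

**Theorem 3** (The cost of a population tie). *Assume (R). Fix $\nu=(\nu_1,\ldots,\nu_J)$ with $\|\nu_1\|=\|\nu_2\|=1<\|\nu_j\|$ for $j\ge3$, and suppose*

$$(\nu_2'B_2-\nu_1'B_1)\Sigma c_1\ne0. \tag{5}$$

*For each $\gamma>0$ there are $\eta>0$ and $R_0$ with the following property. If $B\mu_g=R\nu$ for all $g$, where $R=R_G\ge R_0$, every valid interval satisfies*

$$\liminf_{G\to\infty}P\big(|\mathcal C|\ge\eta\min\{1,\sqrt{R/G}\}\big)\ge1-2\alpha-\gamma .$$

After relabeling the candidates, a vector satisfying (5) exists whenever $B\Sigma c_s\ne0$ for some $s$. In that case the two theorems determine the worst-case length up to constants for $R\ge G^\epsilon$.

For example, give each region $n\ge G^{2\epsilon}$ normal observations and fix a positive population tie satisfying (5). Then $R$ has order $\sqrt n$. In outcome units the optimal length has order $\min\{n^{-1/2},\,n^{-1/4}G^{-1/2}\}$, compared with $(nG)^{-1/2}$ for fixed controls. Additional cohorts improve the rate only once $G$ exceeds $\sqrt n$.

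## 4. Screening and ranking: which rules allow contraction

Consider any rule satisfying (S). The convex hull $\operatorname{conv}E_s$ is open because $E_s$ is open.

**Boundary condition (H).** For every reporting label $s$ and almost every residual $r$, each finite endpoint $a$ of a component of $\mathcal T_s(r)$ satisfies $r+b_sa\in\operatorname{conv}E_s$.

If (H) fails, a cohort whose mean lies about $G$ standard errors outside $E_s$ can, conditional on its label, produce an observation about $1/G$ inside the boundary. It then resembles the closest call among ordinary cohorts, yet it moves $\bar\theta$ by a constant.

**Theorem 4** (Rules that allow contraction). *Assume (S).*

*(a) If (H) holds, there is a valid interval that contracts for all bounded means.*

*(b) If (H) fails and the means are bounded, then for each $\gamma>0$ there is $\eta>0$ such that every valid interval satisfies (2).*

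*(c) In either case, some interval contracts for all bounded means and satisfies the inequality in (1) whenever $P_\mu(S_g=s_g)\ge G^{-2}$ for every $g$.*

Say that candidate $j$ passes a pre-trend screen if $(B_jy)'\Pi_j(B_jy)\le1$ for a fixed $\Pi_j\succ0$. Wald tests with known covariance have this form.

**Corollary 5** (Ranking with and without a screen). *(a) Condition (H) holds for every rule satisfying (S) with $S(\lambda y)=S(y)$ for all $\lambda\neq0$. This includes ranking by squared, absolute, or worst-period gaps.*

*(b) Add the screen to (R), either before or after ranking, and report nothing when no control is retained. Then (H) holds if and only if $B_s\Sigma c_s=0$ for every candidate $s$.*

The design in HN's Figure 1 satisfies this zero-covariance condition. Any nonzero covariance between a candidate's own gaps and its estimate rules out contraction after screening.

## 5. Discussion

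Ranking and screening lead to similar calculations for one comparison. For an average over many comparisons they can have different consequences. With bounded means, the bias from ranking can be removed under the full conditional guarantee. After a screen that violates (H), a researcher who wants a contracting interval must weaken that guarantee or restrict the means. The paths exempted in Theorem 4(c) have total probability $O(1/G)$.

Our lower bounds leave the means unrestricted, as HN's reference model does. They need not hold if parallel trends for all candidates is imposed as a known restriction. We have not optimized the constants in (4), so Theorem 2 establishes a rate and makes no claim for a small number of cohorts. We also leave open the exact order when $R$ grows more slowly than every power of $G$, and the extensions to shared controls and estimated covariance.

## Appendix A. Proofs

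Positive constants $c,C$ may change between lines and do not depend on $G$. They depend on the means only through a stated bound or the fixed vector $\nu$ in Theorem 3.

### A.1. Boundary distances and the truncated normal interval

Fix a reporting label $s$ and let $r^s_g=Y_g-b_sc_s'Y_g/\sigma_s$. Given $r_g^s$, the variable $c_s'Y_g/\sigma_s$ has density at most one, and the fiber has a bounded number of endpoints. Hence, for any measurable set $\mathcal R$ and all means,

$$P(S_g=s,\ r_g\in\mathcal R,\ \delta_g\le x)\le Cx\,P(r_g^s\in\mathcal R). \tag{A1}$$

The set $\mathcal U$ contains $(-w,w)$ for $w=\min\{V^{-1/2},\min_g\delta_g/\sigma_{S_g}\}$, where $g$ runs over reporting cohorts. For $\lambda>0$,

$$F(\lambda)\le\frac{\int_{-\infty}^0e^{V\lambda u-Vu^2/2}du}{\int_0^we^{V\lambda u-Vu^2/2}du}\le\frac{e^{1/2}}{V\lambda w}.$$

The corresponding bound holds for $1-F(\lambda)$ when $\lambda<0$. Thus

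$$G\,|\mathcal C^{\rm sel}_\alpha|\le C\big(\sqrt G+\max_g\delta_g^{-1}\big). \tag{A2}$$

By (A1) and a union bound, $|\mathcal C^{\rm sel}_\alpha|=O_p(1)$ uniformly over all means.

### A.2. Exact intervals

*Proof of Theorem 1.* We first find $L,N\ge1$ such that the following hold with probability at least $1-\gamma/2-o(1)$:

1. $|T-\Theta|\le LV$.
2. $\mathcal U$ contains $[-1/(NG),1/(NG)]$.
3. $\mathcal U$ contains no $u$ with $N/G<|u|\le4L+4$.

Markov's inequality gives the first property, and (A1) gives the second.

For the third, choose $s$ with $\beta=B\Sigma c_s\ne0$, and write $x=By$. For every $u\ne0$, the open set $O_u=\{y\in E_s:y+u\Sigma c_s\notin\overline{E}_s\}$ is nonempty. If $\beta_j\ne0$ for a rival $j$, take $x_j=-u\beta_j$, a small $x_s\neq-u\beta_s$, and large remaining blocks. Otherwise take $x_s=0$ and rival blocks of norm $\|u\beta_s\|/2$.

Every conditional line through $O_1$ has a component whose right endpoint is followed by an excluded interval. So there are $u_0>0$ and a bounded set of residuals of positive measure on which such an endpoint is bounded and both intervals are longer than $2u_0$, in units of $u$. For large $G$, a cohort falls within $N/G$ to the left of such an endpoint with probability at least $cN/G$. It then excludes $(N/G,u_0]$ from $\mathcal U$. The probability that no cohort does so is at most $e^{-cN}$. The set $O_{-1}$ handles negative $u$.

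The condition $y\in O_u$ is open in $(y,u)$. By compactness, finitely many balls of values $y$ together exclude all $u_0\le|u|\le4L+4$. Each ball contains some $Y_g$ with probability tending to one. This proves the third property.

Now condition on the path and on the aggregate residual $\rho=(Y_g-\Sigma c_{S_g}T/V)_g$. Take $\eta\le\min_s\sigma_s^2$. On the event above, the totals $\Theta$ and $\Theta'=\Theta+\eta G$ both correspond to $|\lambda|\le L+1$. Under either total, the conditional probability of $|u|>N/G$ is at most

$$NG\,e^{V(L+2)^2/2}\int_{3L+3}^\infty e^{-Vx^2/2}dx\longrightarrow0 .$$

On $|u|\le N/G$, their log likelihood ratio varies by at most $2N\eta$. The two conditional laws are therefore within $e^{2N\eta}-1+o(1)$ in total variation. Choose $\eta$ with $e^{2N\eta}-1\le\gamma/2$.

Given the path, the laws of $\rho$ under means with total $\Theta'$ form a full exponential family, which is complete. Exactness thus forces $P_{\Theta'}(\Theta'/G\in\mathcal C\mid\mathbf S,\rho)=1-\alpha$ almost everywhere. Under the true means it follows that $P(\bar\theta+\eta\in\mathcal C)\ge1-\alpha-\gamma-o(1)$. Since $P(\bar\theta\in\mathcal C)=1-\alpha$, (2) follows. ∎

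### A.3. The bias correction

**Lemma A1** (Coverage and length for fixed $M$). *Assume (S). Compute (4) from an $\mathcal F$-measurable set of reporting cohorts, taking all sums and maxima over that set. For each $\alpha'>0$, a constant $C_*$ gives the following for all means and all $M\ge2G^\epsilon$.*

*(a) On $\{\max_gD_g\le M\}$, the interval $\mathcal J(M)$ contains $\sum_g\sigma_{S_g}\vartheta_g$ with probability at least $1-\alpha'$ given $\mathcal F$.*

*(b) Let $\mathcal A=\{\max_gD_g\le2\sqrt{\log G},\ \sum_g\ell_g^{-2}\le G^{1+\epsilon}\}$. For large $G$ and $M\le G$, we have $\mathbb E[|\mathcal J(M)|\mathbf 1_{\mathcal A}]\le C\sqrt{GM}$.*

Since $D_g\le|t_g-\vartheta_g|$, a union bound over cohorts and labels shows that the first condition in $\mathcal A$ fails with probability $O(1/G)$, uniformly over all means.

*Proof.* Write $\mathbb E_{\mathcal F}$ for conditional expectation and drop the index $g$. Suppose $\operatorname{dist}(\vartheta,I)\le D$, where $2\le D\le M$. Consider a finite left endpoint $a$; right endpoints are symmetric. Put $z=\vartheta-a$ and $p(x)=f(a+hx)$ on $[0,1]$. This endpoint contributes $\int Kp$ to $\mathbb E_{\mathcal F}A$ and $\int\psi p$ to $\mathbb E_{\mathcal F}U$.

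First let $|z|\le3D$. Then $p(x)/p(0)=e^{hzx-h^2x^2/2}$ lies in $[e^{-4},e^4]$. Since $h\int p\le1$, we have $h^qp(0)\le CM^{1-q}\le C/G$. Also $p^{(q)}(x)=h^q\mathrm{He}_q(hx-z)p(x)$, where the monic Hermite polynomial satisfies

$$\mathrm{He}_q(hx-z)\ge z^q/2-C,\qquad|\mathrm{He}_q(hx-z)|\le C(1+z^q),$$

because $q$ is even. Taylor's theorem and the identity $\int\psi p=\int x^q(1-x)^qp^{(q)}$ give

$$\Big|\int Kp-p(0)\Big|+\Big|\int\psi p\Big|\le Ch^q(1+z^q)p(0),\qquad \int\psi p\ge c\,h^qz^qp(0)-\frac CG .$$

Next let $|z|>3D$. Then $z>3D$ and $\ell>2D$, so $I$ contains a unit interval within $3D/2$ of $\vartheta$. The window $[a,a+h]$ is at least $5D/2$ from $\vartheta$. Hence $p\le e^{-2D^2}$.

Combine the two cases with (3). Taking $D=M$ gives

$$|\mathbb E_{\mathcal F}(t-A)-\vartheta|\le C_1\mathbb E_{\mathcal F}U+C/G \tag{A3}$$

for a constant $C_1$. Taking $D=2\sqrt{\log G}$ gives $|\mathbb E_{\mathcal F}U|\le C(\log G)^{q/2}/G$ on $\mathcal A$.

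Summing (A3) bounds the bias of the center of (4) by $C(1+|\mathbb E_{\mathcal F}\sum_gU_g|)$. A unit normal restricted to an interval has variance at most one, and $A_g^2+U_g^2\le Ch_g^{-2}\mathbf 1\{\delta_g\le h_g\}$. Thus the center and $\sum_gU_g$ have conditional variances at most $C(G+\mathbb E_{\mathcal F}W)$. Moreover $\operatorname{Var}(W\mid\mathcal F)\le H^2\mathbb E_{\mathcal F}W$. By Chebyshev's inequality, with conditional probability at least $1-\alpha'$, both sums are within $C(G+\mathbb E_{\mathcal F}W)^{1/2}$ of their means and $\mathbb E_{\mathcal F}W\le2W+CH^2$. This proves (a).

For (b), observe that

$$W+H^2\le M^2\big(1+\#\{g:\delta_g\le1/M\}\big)+2\sum_g\ell_g^{-2}.$$

By (A1), $\mathbb E[(W+H^2)\mathbf 1_{\mathcal A}]\le CGM$. The event $\mathcal A$ is $\mathcal F$-measurable, so the conditional mean and variance bounds give $\mathbb E[|\sum_gU_g|\mathbf 1_{\mathcal A}]\le C\sqrt{GM}$. ∎

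### A.4. Two properties of ranking

For one cohort under (R), write $X=BY$, with blocks $X_j$ and mean $\bar x=B\mu$.

**Lemma A2** (Observed fit bounds the error). *For each $\mu$ and $s$ there is a number $\Lambda(\mu,s)\ge0$ such that, for every $w\ge1$, with probability at least $1-Ce^{-cw^2}$ given $S=s$,*

$$|t-\vartheta|\le C(\|X_s\|+w),\qquad c(\Lambda+w)\le\|X_s\|+w\le C(\Lambda+w).$$

*The constants do not depend on $\mu$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm defined by $(B\Sigma B')^{-1}$. Put $\mathcal E=\{x:\|x_s\|<\|x_j\|\text{ for all }j\ne s\}$. Let $\Delta$ be the infimum of $|\tilde x-\bar x|$ over centers $\tilde x$ of open unit balls contained in $\mathcal E$. Lengthening each rival block by a constant shows that $\Delta\le|x-\bar x|+C$ for all $x\in\mathcal E$.

We claim that there are constants $\kappa\in(0,1)$ and $C_2$ such that

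$$x\in\mathcal E,\quad|x-\bar x|\ge C_2(1+\|x_s\|)\quad\Longrightarrow\quad\Delta\le(1-\kappa)|x-\bar x|. \tag{A4}$$

Put $D=|x-\bar x|$ and $v=(\bar x-x)/D$. Take a vector $e$ with $e_s=0$ and unit rival blocks, signed so that $\langle e,v\rangle\ge0$. Fix $\xi>0$ so small that every block of $\xi v$ has Euclidean norm at most $1/8$ whenever $|v|=1$. Then $z=e+\xi v$ satisfies $\langle z,v\rangle\ge\xi$ and $|z|\le C_3$.

For $\tau>0$, we have $\|x_s+\tau z_s\|\le\|x_s\|+\tau/8$. For a rival, $\|x_j+\tau z_j\|\ge\tau/4$ unless $\|x_j\|\in(5\tau/8,11\tau/8)$. These intervals are disjoint for the $J$ values $\tau=3^{-i}\xi D/C_3^2$, $0\le i<J$. One of these values therefore works for all $J-1$ rivals. If $C_2$ is large, the unit ball around $x+\tau z$ then lies in $\mathcal E$. Finally,

$$|x+\tau z-\bar x|^2\le D^2-2\tau\xi D+\tau^2C_3^2\le(1-3^{-J}\xi^2/C_3^2)D^2,$$

which proves (A4).

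By Jensen's inequality, a unit ball centered at $\tilde x$ has probability at least $ce^{-|\tilde x-\bar x|^2/2}$. Hence $P(S=s)\ge ce^{-\Delta^2/2}$. With $\varrho=\max\{w,\Delta/(1-\kappa)\}$,

$$P(|X-\bar x|\ge\varrho\mid S=s)\le Ce^{(1-\kappa)^2\varrho^2/2}P(\chi^2_{mJ}\ge\varrho^2)\le Ce^{-cw^2}.$$

If $|X-\bar x|<\varrho$, then (A4) gives $|X-\bar x|\le C(\|X_s\|+w)$. Set $\Lambda=\|\bar x_s\|+\Delta$. On the same event, $\|X_s\|\le\|\bar x_s\|+C\varrho$ and $\Lambda\le\|X_s\|+C|X-\bar x|+C$. These inequalities give the two-sided bound.

Normal projection writes $t-\vartheta$ as a term bounded by $|X-\bar x|$ plus a centered normal variable that is independent of $X$ and has variance at most one. This gives the remaining bound. ∎

**Lemma A3** (Short components). *Uniformly over all means, $P(\ell_g\le x)\le Cx^2\log(e/x)$ for $0<x\le1$.*

*Proof.* Given the other blocks, each $X_j$ is normal with a fixed nonsingular covariance. Its norm thus falls in any interval of length $x$ with probability at most $Cx$. This follows by dominating its density by a multiple of an isotropic normal density, since spheres have bounded Gaussian surface area in fixed dimension (Ball, 1993).

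Suppose $S=s$ and $\ell\le x$. Some rival ties with $s$ at each endpoint. If two different rivals do so, both of their norms are within $Cx$ of $\|X_s\|$. This has probability at most $Cx^2$.

If one rival $j$ ties at both endpoints, the difference of squared norms along the line is a quadratic with bounded leading coefficient and two roots within $x$ of the observation. Hence $0\le\|X_j\|^2-\|X_s\|^2\le Cx^2$. This has probability at most $C\,\mathbb E\min(x,x^2/\|X_s\|)\le Cx^2\log(e/x)$. ∎

*Proof of Theorem 2.* Fix the means and a path. Apply Lemma A2 with $w=CG^\epsilon$, choosing the constant so that the conclusions hold for all cohorts with conditional probability at least $1-\alpha/3$, for every $G$. For large enough $C_0\ge2$, this event implies $\max_gD_g\le\widehat M$. It also places $\widehat M$ within a constant factor of the nonrandom number $\max_g\Lambda(\mu_g,s_g)+w$. Thus $\widehat M$ belongs to a nonrandom set of at most $n_0$ powers of two, where $n_0$ is a constant. Apply Lemma A1(a) to each with $\alpha'=\alpha/(3n_0)$. Adding the error of $\mathcal C^{\rm sel}_{\alpha/3}$ proves validity.

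For length, Lemma A3 gives $P(\min_g\ell_g<1/G)\to0$ and $\mathbb E[\ell_g^{-2}\mathbf 1\{\ell_g\ge1/G\}]\le C\log^2G$. Hence $P(\mathcal A)\to1$ uniformly. Also

$$\|B_{S_g}Y_g\|\le R+\max_j\|B_j(Y_g-\mu_g)\|,$$

so $\widehat M\le\overline M:=4C_0(R+G^\epsilon)$ with probability tending to one uniformly. If $\overline M\le G$, sum Lemma A1(b) over the powers of two between $2G^\epsilon$ and $\overline M$. The sum is geometric and gives $|\mathcal J(\widehat M)|=O_p((G\overline M)^{1/2})$. If $\overline M>G$, use $|\mathcal C^{\rm sel}_{\alpha/3}|=O_p(1)$. ∎

### A.5. Undetectable cohorts

**Lemma A4** (A mixture bound). *Fix a path on which $n$ cohorts have label $s$, and let $P_g$ be their conditional laws. For each of them, let $Q_g$ be a mixture of conditional laws given $s$, under means that all change $c_s'\mu_g$ by the same number $\Delta$. Suppose $Q_g$ is within total variation distance $\gamma$ of a law $\widetilde Q_g$ with $\int(d\widetilde Q_g/dP_g)^2dP_g\le N$. Then, for every integer $1\le k\le n$, every valid interval satisfies*

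$$P\big(|\mathcal C|\ge k|\Delta|/G\ \big|\ \mathbf S=\mathbf s\big)\ge1-2\alpha-k\gamma-\big(e^{2k^2N/n}-1\big)^{1/2}.$$

*Proof.* Form $k$ disjoint groups of size $\lfloor n/k\rfloor\ge n/(2k)$. In each group, choose one cohort uniformly and give it the law $Q_g$. Every mean in this mixture has target $\bar\theta+k\Delta/G$, so $\mathcal C$ contains that value with mixture probability at least $1-\alpha$.

Replacing $Q_g$ by $\widetilde Q_g$ costs at most $k\gamma$. The likelihood ratio of each group is then an average of independent variables with mean one, and its second moment is at most $1+2kN/n$. Independence across groups and the Cauchy–Schwarz inequality bound the remaining total variation by the square root in the statement. Finally, use coverage of $\bar\theta$ under the true means. ∎

*Proof of Theorem 3.* Put $z=BY-R\nu$ and $u=\nu_2'z_2-\nu_1'z_1$. For $j=1,2$, we have $0\le\|X_j\|-R-\nu_j'z_j\le\|z_j\|^2/(2R)$. Therefore

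$$\big|\,\|X_2\|-\|X_1\|-u\,\big|\le\|z\|^2/(2R).$$

Let $Z(M)=\mathbb E[e^{-Mu}\mathbf 1\{S=1\}]$. For large $R$ and $1\le M\le R$, candidate 1 wins on $\{\|z\|\le1,\ 1/(2M)<u<1/M\}$. Thus $Z(M)\ge c/M$ and $P(S=1)\ge c$.

Whenever candidate 1 wins, $|u|\le u+\|z\|^2/R$. The density of $z$ is at most $Ce^{-\kappa\|z\|^2}$ for some $\kappa\in(0,1]$. For $1\le M\le\kappa R/4$, it follows that

$$Z(2M)\le C\int e^{-2M|u|-\kappa\|z\|^2/2}\,dz\le C/M .$$

Let $Q$ be the conditional law given $S=1$ under the mean $\mu-M\Sigma(B_2'\nu_2-B_1'\nu_1)$. Its density relative to the true conditional law is proportional to $e^{-Mu}$. The second moment of that density is $P(S=1)Z(2M)/Z(M)^2\le CM$. By (5), the change in $c_1'\mu$ is a fixed nonzero multiple of $M$.

With probability tending to one, $n\ge cG$ cohorts select candidate 1. For small fixed $\xi>0$, apply Lemma A4 with $\widetilde Q=Q$ and

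$$M=\min(\kappa R/4,\ \xi^2n),\qquad k=\lfloor\xi\sqrt{n/M}\rfloor\ge1 .$$

Here $M\ge1$ for large $R_0$ and $G$. We have $k^2N/n\le C\xi^2$, so the error term is below $\gamma$ for small $\xi$. Also $kM/G\ge\xi\sqrt{nM}/(2G)\ge c\xi^2\min\{1,\sqrt{R/G}\}$. ∎

### A.6. General polynomial rules

*Proof of Theorem 4(a) and (c).* For $\omega>0$, let $\mathcal K_{s,\omega}$ be the compact set of points with norm at most $1/\omega$ and distance at least $\omega$ from the complement of $\operatorname{conv}E_s$. Call a component of a fiber *regular* if its length is at least $\omega$ and its finite endpoints, as points of $\mathbb R^d$, lie in $\mathcal K_{s,\omega}$. Call a reporting cohort regular if $I_g$ is regular.

Let $\mathcal K'$ be the closed $\omega/2$-neighborhood of $\mathcal K_{s,\omega}$. By compactness, finitely many points of $E_s$ have a convex hull containing a neighborhood of $\mathcal K'$. Place small balls in $E_s$ around them. For every $\mu$, the function $\mu'\Sigma^{-1}y$ exceeds its maximum on $\mathcal K'$ by at least $c_\omega\|\mu\|$ throughout one of these balls. Hence

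$$P_\mu(Y\in\mathcal K'\mid S=s)\le C_\omega e^{-c_\omega\|\mu\|}.$$

If cohort $g$ is regular and $D_g>M$, then $|\vartheta_g|\ge M-C_\omega$. In addition, $\log f_g$ increases toward a finite endpoint with slope at least $M$. For large $M$, this gives $P(Y_g\in\mathcal K'\mid\mathcal F)\ge1/2$. Consequently, for all means,

$$P(g\text{ is regular and }D_g>M\mid S_g=s)\le C_\omega e^{-c_\omega M}. \tag{A5}$$

Take $\epsilon=1/4$ and $M=2G^{1/4}$. Let $\omega_G\ge G^{-1/8}$ decrease to zero so slowly that $G$ times the bound in (A5) is at most $\alpha/3$ for large $G$. For smaller $G$, use $\mathcal C_\alpha^{\rm sel}$.

For the total over regular cohorts, use $\mathcal J(M)$ with $\alpha'=\alpha/3$. For the total over irregular cohorts, use HN's interval at error $\alpha/3$, after refining each label to record regularity. Add the two intervals and divide by $G$. By (A5) and Lemma A1(a), the result is valid.

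The regular part has length $O_p(G^{5/8})$ by Lemma A1(b). Regularity is constant on a component, so (A2) applies to the irregular part. Let $\pi_G$ be the largest probability, over $g$ and $s$, that $\mathcal T_s(r_g^s)$ has an irregular component. Under (H), the sets of such residuals decrease to a null set. For bounded means, dominated convergence gives $\pi_G\to0$. By (A1), for each $\eta>0$, some irregular cohort has $\delta_g^{-1}>\eta G$ with probability at most $C\pi_G/\eta$. The irregular part therefore has length $o_p(G)$, which proves (a).

For (c), define regularity by length alone, so that $\pi_G\to0$ without (H). Replace (A5) by $P(|t_g-\vartheta_g|>M\mid S_g=s_g)\le2G^2e^{-M^2/2}$. ∎

*Proof of Theorem 4(b).* Fix a label $s$ at which (H) fails. Use linear coordinates $y=(t,r)\in\mathbb R\times\mathbb R^{d-1}$ with identity covariance, where $t$ is the standardized estimate. We construct mixtures for Lemma A4 in three steps.

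*Step 1: supporting planes.* Put $a(r)=\sup\{t:(t,r)\in\operatorname{conv}E_s\}$, a concave function. An endpoint outside the open hull must be the top or bottom of the hull's section. After reflecting $t$ if necessary, $\sup\mathcal T_s(r)=a(r)<\infty$ on a set of positive measure.

These sets and functions are semialgebraic. A semialgebraic set of positive measure has interior, and a semialgebraic function on an open set is smooth on a dense open subset (Bochnak, Coste, and Roy, 1998). We can therefore find a ball of residuals on which $a$ is smooth, its Hessian has constant rank $p$, and $\{(t,r):a(r)-c<t<a(r)\}\subset E_s$.

By the constant rank theorem, locally $\nabla a=\zeta\circ\chi$, where $\chi$ is a submersion onto a ball in $\mathbb R^p$ and $\zeta$ is an immersion. Shrink the ball so that one fixed $p\times p$ minor of $D\zeta$ never vanishes, and let $\mathcal X$ be a smaller closed ball. By concavity, points with the same gradient have the same tangent plane. Write that plane as $t=\zeta_0(x)+\zeta(x)'r$, and put

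$$\Psi(x,y)=\zeta_0(x)+\zeta(x)'r-t .$$

The function $\Psi$ is smooth, is nonnegative for $y\in\overline E_s$, and vanishes at $x=\chi(r)$, $y=(a(r),r)$. If $p=0$, then $\mathcal X$ is one point with unit mass and the determinants below equal one.

Let $P$ be a cohort's true conditional law given $s$. For large $M$, define a measure on $\mathcal X\times E_s$ by

$$\mathsf m(dx,dy)=M^{1+p/2}e^{-M\Psi(x,y)}\,dx\,P(dy).$$

Its normalized $y$-marginal $Q$ is a mixture of conditional laws under the means $\mu+M(1,-\zeta(x))$. Each of these means shifts the mean of $t$ by $M$. For $r$ in a small ball, $M\Psi\le C$ on $\{\|x-\chi(r)\|\le M^{-1/2},\ 0<a(r)-t<1/M\}$. Hence $\mathsf m$ has total mass at least $c$.

*Step 2: removing a set of small mass.* For fixed $x$, use the coordinates $u=\Psi$, $v=\nabla_x\Psi$, and $z$, where $z$ collects the entries of $r$ outside the chosen minor. This is an affine change of $y$ with Jacobian bounded above and below.

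For $y\in E_s$ with $\|y\|\le L$, where $L\ge1$, move $x$ a distance $M^{-1/2}$ against $v$. Nonnegativity of $\Psi$ and Taylor's theorem give

$$\|v\|\le(Mu+CL)M^{-1/2}. \tag{A6}$$

The density of $P$ is at most $Ce^{-\|y\|^2/4}$. For any measurable set $\mathcal Z$ of pairs $(x,z)$, integrating over $v$ and then $u$ yields

$$\mathsf m\{L-1\le\|y\|\le L,\ Mu\ge A,\ (x,z)\in\mathcal Z\}\le Ce^{-(L-1)^2/4}\operatorname{vol}(\mathcal Z\cap\{\|z\|\le L\})\int_A^\infty e^{-w}(w+CL)^p\,dw. \tag{A7}$$

Summing over integers $L$, we can choose $L_0$ and then $A$ so that the mass outside $\{\|y\|\le L_0,\ Mu\le A\}$ is arbitrarily small, uniformly in $M$.

The determinant of $\nabla_x^2\Psi$ is a polynomial in $(u,v,z)$ with coefficients continuous in $x$. At $u=v=0$ it is a nonzero polynomial in $z$, for every $x$. Indeed, the point $(a(r),r)$ with $\chi(r)=x$ has $u=v=0$. Differentiating $v=0$ in $r$ there gives $\nabla_x^2\Psi\,D\chi=-(D\zeta)'$, which has rank $p$.

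Let $\mathcal Z$ be the set where this polynomial in $z$ is at most $2\lambda$ in absolute value. Its volume within $\|z\|\le L_0$ tends to zero with $\lambda$. On $\{\|y\|\le L_0,\ Mu\le A\}$, (A6) shows that $(u,v)\to0$ uniformly. Using (A7) again, for small fixed $\lambda>0$ and large $M$, the set

$$\Gamma=\{\|y\|\le L_0,\ Mu\le A,\ |\det\nabla_x^2\Psi|\ge\lambda\}$$

carries at least a fraction $1-\gamma/2$ of the mass. We may assume $\gamma<1$.

*Step 3: bounding the likelihood ratio.* Fix $y$. On the corresponding section of $\Gamma$, we have $\|\nabla_x\Psi\|\le CM^{-1/2}$ and a bounded inverse Hessian. Third derivatives are bounded on $\mathcal X$. Any two points $x,\tilde x$ of the section thus satisfy

$$c\|x-\tilde x\|-C\|x-\tilde x\|^2\le CM^{-1/2}.$$

Covering $\mathcal X$ by finitely many small balls shows that the section has volume at most $CM^{-p/2}$.

Let $\widetilde Q$ be the normalized $y$-marginal of $\mathsf m$ restricted to $\Gamma$. Then $d\widetilde Q/dP\le CM$, and $\widetilde Q$ is within $\gamma/2$ of $Q$ in total variation. All constants are uniform over bounded means. With probability tending to one, at least $cG$ cohorts have label $s$. Lemma A4 with $k=1$ and $M=\xi G$, for a small fixed $\xi>0$, gives (2) with $\eta=\xi\sigma_s$. ∎

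*Proof of Corollary 5.* In (a), $E_s$ is a nonempty open set invariant under nonzero scalings. Its convex hull contains a neighborhood of zero and therefore equals $\mathbb R^d$.

In (b), $\operatorname{conv}E_s$ is the cylinder $\{y:(B_sy)'\Pi_s(B_sy)<1\}$. To see this, choose $v$ with $B_sv=0$ and $B_jv\ne0$ for all rivals. For any $y$ in the cylinder, both $y+Lv$ and $y-Lv$ belong to $E_s$ when $L$ is large.

If $B_s\Sigma c_s=0$, every conditional line that meets $E_s$ stays in the cylinder, so (H) holds at $s$. Otherwise, take a line through a point with $B_sy=0$ and with rival gaps so large that $s$ wins along the whole chord inside the cylinder. This line and all nearby parallel lines have endpoints on the boundary of the cylinder, so (H) fails. ∎
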